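# Second-order conditions and the limits of penalty methods for control complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with two pointwise complementary $H^1$-controls on an interval or on a box of any dimension. The gradient of the tracking term is assumed to converge uniformly along weakly convergent sequences of controls. For the Fischer–Burmeister, the $\ell_1$- and, under a restriction on its two parameters, the $\ell_2$-penalty method, we consider stationary points whose Hessians are uniformly bounded below, for instance local minimizers. We prove that every weak limit of such points is a strong limit and is pointwise M-stationary, and that the difference of the limiting controls has no kink. The Hessian bound passes to the limit for directions vanishing near the degenerate zeros of this difference. The limiting Hessian contains an additional term on the switching set. It characterizes quadratic growth under a sign and a regularity condition at the degenerate zeros. Under strict complementarity, a limit of local minimizers of the penalized problems is therefore a strict local minimizer unless this Hessian is singular.

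**Mathematics Subject Classification.** 49K20, 49M37, 90C33, 35R35.

*Keywords and phrases:* Complementarity constraints, M-stationarity, optimal control, penalty method, second-order conditions.

## 1. Introduction

For finite-dimensional mathematical programs with complementarity constraints (MPCCs), it is well understood what penalty and relaxation methods compute. Under a constraint qualification, limits of second-order stationary points of the surrogate problems are M-stationary. They are strongly stationary if the multipliers of the biactive constraints do not vanish, see [11, 17]. In function spaces, the nonconvex sign conditions of M-stationarity can be lost under weak limits, see [13], and approximation schemes typically yield some form of C-stationarity, see [16]. M-stationarity of local minimizers was obtained for a class of MPCCs in Lebesgue spaces in [10] by other means.

Complementarity constraints on $H^1$-controls were investigated by Clason, Deng, Mehlitz and Prüfert [6]. Deng, Mehlitz and Prüfert [8] then compared three penalty methods for a parabolic problem of this type. They showed that global minimizers converge along subsequences and that each strict local minimizer can be approximated.

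The converse question concerns the points which a local solver actually returns, and it remained open. For the Fischer–Burmeister and the $\ell_2$-penalty, passing to the limit in the first-order system is expected to give no information on the biactive set [8, Sects. 4.3, 4.5]. For the $\ell_1$-penalty, the question is left undecided [8, Sect. 4.4]. There is also a gap between the necessary and the sufficient optimality condition [8, Sect. 3.2].

We address both issues for controls on a box of arbitrary dimension, under Assumption 3.1. Let $w$ be the difference of the two controls, and let $(f,g)$ be the gradient of the tracking term.

- The Hessian of the problem contains the term $\int_{\{w=0,\,\nabla w\neq0\}}(f+g)h^2/|\nabla w|\,d\mathcal H^{n-1}$, which can be negative even for a strongly convex objective. With this term, the second-order conditions have no gap, provided that $f+g>0$ and $\nabla w$ is Lipschitz near the set $\{w=0,\ \nabla w=0\}$. Nothing is assumed about the geometry of this set (Theorem 3.7).
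- For all three penalty methods, limits of stationary points with Hessians bounded below are M-stationary. They also satisfy a transmission condition which is missing from the strong stationarity system of [6, 8]. For the $\ell_2$-penalty, the parameter of the product term must be bounded by a multiple of the other parameter. Under strict complementarity, limits of local minimizers satisfy the full second-order necessary condition (Theorem 4.6).
- For a rod heated at its two ends, with time-independent coefficients and an $H^1$-target, all limits of local minimizers are B-stationary without any nondegeneracy assumption (Corollary 5.1).

Several tools come from elsewhere. Surface terms of the above form appear in the sensitivity analysis of variational inequalities under structural assumptions [4], for the unstable obstacle problem [14], and in bang-bang control [5]. The contradiction argument in Theorem 3.7 is the usual one, see [5]. For the quartic interaction with reaction terms vanishing at zero, the limit equation is known from the theory of phase separation [7, 20]. In our setting the sources do not vanish, and the biactive set may have positive measure.

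Testing a stability inequality with the modulus of the gradient is due to Sternberg and Zumbrun [19], see [9] for systems. The resulting $L^1$-bound on second derivatives is used in [3]. Inner variations are used in [12] to pass to the limit in second variations. The main new steps are Lemma 3.5, the exclusion of kinks in Proposition 4.3, and the instability argument in Proposition 4.4.

Section 2 fixes the notation. Section 3 introduces the problem and its optimality conditions. The penalty methods are analyzed in Section 4. Section 5 contains applications and examples, and Section 6 concludes.

## 2. Notation

### 2.1. Basic notation

We write $a^\pm:=\max(\pm a,0)$. The characteristic function of a set $E$ is $\chi_E$, its Lebesgue measure is $|E|$, and $\mathcal H^{n-1}$ is the Hausdorff measure. For a bilinear form $B$, we set $B[H]^2:=B(H,H)$. Inequalities between vectors are meant componentwise. Constants $C,c>0$ may change from line to line and do not depend on sequence indices.

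### 2.2. Function spaces

Let $D:=\prod_{i=1}^n(0,L_i)$ with $n\ge1$. Functions on $D$ are extended by even reflection to the torus $\mathbb T:=\mathbb R^n/\prod_i 2L_i\mathbb Z$. Weak Neumann problems on $D$ then become equations on $\mathbb T$. Equations, balls and neighborhoods refer to $\mathbb T$. Integrals over $\mathbb T$ and its subsets carry the factor $2^{-n}$. Thus, $\int$ is the integral over $D$ for even integrands, and integration by parts produces no boundary terms.

We set $\mathcal W:=\bigcap_{s<\infty}W^{2,s}(\mathbb T)\subset C^1(\mathbb T)$. We often use that the gradient of a Sobolev function vanishes a.e. on each of its level sets.

For a vector field $Z\in BV$, the singular part $D^sZ$ of the derivative consists of the Cantor part $D^cZ$ and the jump part $(Z^+-Z^-)\otimes\mathsf n\,\mathcal H^{n-1}$ on the jump set. In this context, $Z^\pm$ are the one-sided traces and $\tilde Z$ is the approximate limit. The measure $D^cZ$ vanishes on $\{\tilde Z=0\}$ and on sets which are $\sigma$-finite for $\mathcal H^{n-1}$. For a Lipschitz $C^1$-map $T$, one has $D^cT(Z)=\nabla T(\tilde Z)D^cZ$, and the traces of $T(Z)$ are $T(Z^\pm)$. See [2, Prop. 3.92, Thm. 3.96].

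## 3. Problem statement and optimality conditions

For $U=(u,v)$, we consider

$$\begin{aligned}&\text{minimize}&& J(U):=\tfrac12\|U\|_{H^1}^2+G(U)\\ &\text{subject to}&& U\in\mathbb C:=\{(u,v)\in H^1(D)^2\mid 0\le u\perp v\ge0\text{ a.e.}\}.\end{aligned}\tag{OCP}$$

Regularization parameters $\lambda_1,\lambda_2>0$ are absorbed by using $\sqrt{\lambda_1}u$ and $\sqrt{\lambda_2}v$ as unknowns. The following assumption is in force throughout. Examples are given in Section 5.

**Assumption 3.1.** The functional $G\colon L^2(D)^2\to\mathbb R$ is twice continuously Fréchet differentiable. Its gradient $F(U)$ belongs to $C(\bar D)^2$ for $U\in H^1(D)^2$. Moreover, $U_k\rightharpoonup U$ in $H^1(D)^2$ implies $F(U_k)\to F(U)$ uniformly.

### 3.1. First-order conditions

The map $w\mapsto(w^+,w^-)$ is a homeomorphism from $H^1(D)$ onto $\mathbb C$. Hence, (OCP) is equivalent to the unconstrained minimization of
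$$j(w):=\tfrac12\|w\|_{H^1}^2+G(w^+,w^-).$$
For $\bar U=(\bar u,\bar v)\in\mathbb C$, we always write $w:=\bar u-\bar v$ and $(f,g):=F(\bar U)$.

**Definition 3.2.** Let $\bar U\in\mathbb C$ satisfy
$$w\in\mathcal W,\qquad \Delta w=w+f\chi_{\{w>0\}}-g\chi_{\{w<0\}}.\tag{3.1}$$
Then $\bar U$ is *M-stationary* if, a.e. on $\{w=0\}$, either $fg=0$ or $f,g>0$. It is *B-stationary* if $f,g\ge0$ a.e. on $\{w=0\}$.

Condition (3.1) includes a transmission condition: where one control takes over from the other, their slopes have the same modulus.

**Proposition 3.3.** *A point $\bar U\in\mathbb C$ is B-stationary if and only if $j'(w;h)\ge0$ for all $h\in H^1(D)$. In particular, local minimizers are B-stationary.*

*Proof.* We have $j'(w;h)=\ell(h)+\int_{\{w=0\}}(fh^++gh^-)$, where
$$\ell(h):=\langle w,h\rangle_{H^1}+\int_{\{w>0\}}fh-\int_{\{w<0\}}gh.$$
If $j'(w;\cdot)\ge0$, then $|\ell(h)|\le C\int_{\{w=0\}}|h|$. Thus, $\ell$ is represented by a bounded function which vanishes outside $\{w=0\}$, and $w\in\mathcal W$. On $\{w=0\}$, this function equals $w-\Delta w=0$ a.e. Hence $\ell=0$, which is (3.1), and the sign conditions follow. The converse is immediate. ∎

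B-stationarity implies the strong stationarity system of [8, Prop. 3.5], which in our notation reads
$$J'(\bar U)\bar U=0,\qquad J'(\bar U)(z_1,z_2)\ge0\quad\text{if } z_1,z_2\ge0\text{ and } z_1\bar v=z_2\bar u=0.\tag{3.2}$$
Indeed, (3.1) gives $J'(\bar U)(z_1,z_2)=\int_{\{w=0\}}(fz_1+gz_2)$ for these directions. The converse fails, see Example 5.2.

### 3.2. Second-order conditions

Let (3.1) hold. We split the zero set of $w$ into
$$\Sigma:=\{w=0,\ \nabla w=0\},\qquad \Gamma:=\{w=0\}\setminus\Sigma .$$
The set $\Gamma$ is a $C^1$-hypersurface, and we equip it with the measure $\mu:=|\nabla w|^{-1}\mathcal H^{n-1}$. Let $\mathcal E$ be the Hilbert space of all $h\in H^1(D)$ whose trace lies in $L^2(\mu)$. The directional derivative of $w\mapsto(w^+,w^-)$ in $L^2$ is
$$\Pi h:=\big(h\chi_{\{w>0\}}+h^+\chi_{\{w=0\}},\ -h\chi_{\{w<0\}}+h^-\chi_{\{w=0\}}\big).$$
The *Hessian* of (OCP) is the continuous functional on $\mathcal E$ given by
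$$Q(h):=\|h\|_{H^1}^2+G''(\bar U)[\Pi h]^2+\int_\Gamma(f+g)\,h^2\,d\mu .$$

Let $\mathcal V$ be the closure in $\mathcal E$ of the $H^1$-functions vanishing near $\Sigma$. At a B-stationary point, the *critical cone* $\mathcal K\supset\mathcal V$ is the closure in $\mathcal E$ of the convex cone
$$\mathcal K_0:=\{h\in H^1(D)\mid fh^+=gh^-=0\text{ a.e. on }\{w=0\},\ \ wh\ge0\text{ a.e. near }\Sigma\}.$$
The trace of $h\in\mathcal K_0$ on $\Gamma$ vanishes near $\Sigma$, so $\mathcal K_0\subset\mathcal E$.

**Lemma 3.4.** *Let (3.1) hold, let $\phi\in C(\mathbb T)$ vanish near $\Sigma$, let $t_l\downarrow0$, and let $h_l\rightharpoonup h$ in $H^1(D)$. Then*
$$\frac2{t_l^2}\int_{\{\mp w>0\}}\phi\,(w+t_lh_l)^\pm\to\int_\Gamma\phi\,(h^\pm)^2\,d\mu .$$

*Proof.* Take the upper signs. For $\delta>0$, the set $\{w\le-\delta\}$ contributes at most $C\delta^{-1}\int_{\{h_l>\delta/t_l\}}h_l^2$, which tends to zero. For small $\delta$, a partition of unity and $C^1$-coordinates $(x',s)$ with $s=w(x)$ reduce the remainder to
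$$\frac2{t_l^2}\int\!\!\int_{-\delta}^0\tilde\phi(x',s)\,(s+t_lh_l)^+\,ds\,dx'.$$
Here, $\tilde\phi$ is continuous and $\tilde\phi(x',0)\,dx'=\phi\,d\mu$.

By compactness of the trace, $M_l(x'):=\sup_{-\delta<s<0}|h_l(x',s)-h(x',0)|$ satisfies $\limsup_l\|M_l\|_{L^2}\le C\sqrt\delta$. For $a\in\mathbb R$, the number $2t^{-2}\int_{-\delta}^0(s+ta)^+ds$ increases to $(a^+)^2$ as $t\downarrow0$, and its derivative with respect to $a$ lies in $[0,2a^+]$. We may therefore replace $h_l$ by $h(x',0)$ and $\tilde\phi$ by $\tilde\phi(x',0)$. The upper limit of the resulting error tends to zero with $\delta$. ∎

The next lemma treats the neighborhood of $\Sigma$, where the zero set of $w$ can be very irregular.

**Lemma 3.5.** *Let $\bar U$ be B-stationary, and let $\nabla w$ be Lipschitz near $\Sigma$. Let $t_l\downarrow0$ and $h_l\rightharpoonup h$ in $H^1(D)$, where $h\in\mathcal E$ and $fh^+=gh^-=0$ a.e. on $\{w=0\}$. If*
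$$\int_{\{w<0\}}(w+t_lh_l)^++\int_{\{w>0\}}(w+t_lh_l)^-\le Ct_l^2,\tag{3.3}$$
*then $h\in\mathcal K$.*

*Proof.* *Step 1: a cut-off procedure.* Let $0\le\zeta\in H^1(\mathbb T)$, and let $B_i$ be disjoint balls with radii $r_i\le\delta$, where $\delta$ is small. Put
$$\Xi:=\int|\nabla\zeta|^2+\sum_ir_i^{-2}\int_{B_i}\zeta^2 .$$
For $\sigma<2$ close to $2$, the Sobolev–Poincaré inequality gives
$$r_i^{-2}\int_{10B_i}\zeta^2\le Cr_i^{-2}\int_{B_i}\zeta^2+C\int_{B_i}\big(\mathcal M|\nabla\zeta|^\sigma\big)^{2/\sigma},$$
where $\mathcal M$ is the maximal operator. By the maximal theorem, the sum of the left-hand sides is at most $C\Xi$. Multiply $\zeta$ by the infimum of standard cut-off functions which vanish on $5B_i$ and equal $1$ outside $10B_i$. The resulting function $\zeta^*$ satisfies
$$0\le\zeta^*\le\zeta,\qquad \zeta^*=0\text{ on }\bigcup_i5B_i,\qquad \|\nabla\zeta^*\|_{L^2}^2+\delta^{-2}\|\zeta-\zeta^*\|_{L^2}^2\le C\Xi.\tag{3.4}$$

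*Step 2: reduction.* By symmetry, and since $\mathcal K$ is a closed convex cone, it suffices to show that $z:=\min((h-2\varepsilon)^+,1/\varepsilon)$ belongs to $\mathcal K$ for each $\varepsilon>0$. Let $z_l$ be the same truncation of $h_l$. Put $s_l:=\varepsilon t_l$ and $N_l:=\{-s_l<w<0\}$. On $N_l\cap\{z_l>0\}$ we have $w+t_lh_l\ge s_l$. By (3.3), the measures
$$\lambda_l:=\big(|\nabla z_l|^2+s_l^{-1}z_l^2\chi_{N_l}\big)\,dx$$
have bounded mass.

Fix a large $l$. Since $\nabla w$ is Lipschitz, we can choose $\delta=c\sqrt{s_l}$ such that $|w|<s_l$ within distance $2\delta$ of $\Sigma$. Set $E:=\{w<0,\ \operatorname{dist}(\cdot,\Sigma)<\delta\}$.

*Step 3: two kinds of balls.* Let $x\in E$. Suppose that $\{w<0\}$ fills at least a quarter of $B:=B_\delta(x)$. Then Poincaré's inequality yields
$$\delta^{-2}\int_Bz_l^2\le C\lambda_l(B).\tag{3.5}$$

Otherwise, there is $r<\delta$ such that $\{w<0\}$ fills exactly a quarter of $B:=B_r(x)$. On $B$ we have $w(y)<\nabla w(x)\cdot(y-x)+Cr^2$. This forces $|\nabla w(x)|\le Cr$, and hence $|\nabla w|\le Cr$ on $B$.

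For $m\in\mathbb N$, let $\theta_m:=\min(w^-/s_m,1)$. The function $z_m^2\theta_m$ vanishes on three quarters of $B$. The $L^1$-Poincaré inequality therefore gives
$$\int_Bz_m^2\theta_m\le Cr\int_B\Big(z_m|\nabla z_m|\theta_m+\frac r{s_m}z_m^2\chi_{N_m}\Big)\le\frac12\int_Bz_m^2\theta_m+Cr^2\lambda_m(B).$$
Let $m\to\infty$, so that $\theta_m\to\chi_{\{w<0\}}$, and apply Poincaré's inequality once more. This shows
$$r^{-2}\int_Bz^2\le C\liminf_m\lambda_m(B).\tag{3.6}$$

*Step 4: conclusion.* Apply Vitali's covering lemma to each of the two families of balls. Use Step 1 with $\zeta=z_l$ for the first family and with $\zeta=z$ for the second. By (3.5), (3.6) and Fatou's lemma, $\Xi$ is bounded independently of $l$ in both cases.

Let $\hat z_l$ be the minimum of the two resulting functions, restricted to $D$. It vanishes on $E$ and satisfies $0\le\hat z_l\le z$, so $\hat z_l\in\mathcal K_0$. By (3.4), the sequence $\hat z_l$ is bounded in $\mathcal E$ and converges to $z$ in $L^2$. As $\mathcal K$ is weakly closed, $z\in\mathcal K$. ∎

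We use the following form of *strict complementarity*. It holds trivially if $\Sigma=\emptyset$.

**(SC)** At each point of $\Sigma$, we have $fg\ne0$, and the set $\{w=0\}$ has positive upper Lebesgue density.

**Lemma 3.6.** *Let $\bar U$ be M-stationary and satisfy (SC). Then $f,g>0$ on $\Sigma$, the point $\bar U$ is B-stationary, and*
$$\mathcal K=\mathcal V=\{h\in\mathcal E\mid h=0\text{ a.e. on }\{w=0\}\}.$$

*Proof.* As $|\Gamma|=0$, we have $f,g>0$ a.e. on $\{w=0\}$. By continuity and (SC), this extends to all of $\Sigma$. Hence, $\bar U$ is B-stationary, and elements of $\mathcal K$ vanish a.e. on $\{w=0\}$.

Conversely, let $h\in\mathcal E$ vanish a.e. on $\{w=0\}$. We may assume $h\ge0$. Quasi-every point is a Lebesgue point of $h$, so $h=0$ quasi-everywhere on $\Sigma$. Therefore, $h$ is the $H^1$-limit of functions $\phi_l$ vanishing near $\Sigma$, see [1, Thms. 6.2.1, 9.1.3]. The functions $\min(\phi_l^+,h)$ converge weakly to $h$ in $\mathcal E$. Thus $h\in\mathcal V$. ∎

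We say that *quadratic growth* holds at $\bar U$ if $j(w+h)\ge j(w)+c\|h\|_{H^1}^2$ for all $h$ near $0$ in $H^1(D)$. In that case, $\bar U$ is a strict local minimizer of (OCP).

**Theorem 3.7.** *Let $\bar U$ be B-stationary.*

*(a) If $\bar U$ is a local minimizer, then $Q\ge0$ on $\mathcal K$.*

*(b) Assume that $f+g>0$ on $\Sigma$ and that $\nabla w$ is Lipschitz near $\Sigma$, or assume (SC). Then quadratic growth holds if and only if $Q>0$ on $\mathcal K\setminus\{0\}$.*

*Proof.* Let $t_l\downarrow0$ and $h_l\rightharpoonup h$ in $H^1(D)$. Taylor's formula and (3.1) give
$$\frac2{t_l^2}\big(j(w+t_lh_l)-j(w)\big)=\|h_l\|_{H^1}^2+G''(\bar U)[\Pi h]^2+R_{t_l}(h_l)+o(1),\tag{3.7}$$
where
$$R_t(h):=\frac2{t^2}\int_{\{w<0\}}(f+g)(w+th)^++\frac2{t^2}\int_{\{w>0\}}(f+g)(w+th)^-+\frac2t\int_{\{w=0\}}(fh^++gh^-).$$

For $h_l=h\in\mathcal K_0$, the last integral is zero and the other two integrands vanish near $\Sigma$. By Lemma 3.4, the expression (3.7) tends to $Q(h)$. Density gives (a). It also shows that quadratic growth implies $Q\ge2c\|\cdot\|_{H^1}^2$ on $\mathcal K$.

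Now suppose that quadratic growth fails. Then there are $t_l$ and $h_l$ as above with $\|h_l\|_{H^1}=1$ for which the upper limit of (3.7) is nonpositive. Under either hypothesis in (b), we have $f+g\ge c$ near $\Sigma$, so all integrands in $R_t$ are nonnegative there. Away from $\Sigma$, Lemma 3.4 applies.

Consequently, (3.3) holds and $fh^+=gh^-=0$ a.e. on $\{w=0\}$. Shrinking the neighborhood of $\Sigma$, we also obtain $h\in\mathcal E$ and
$$\liminf_lR_{t_l}(h_l)\ge\int_\Gamma(f+g)h^2\,d\mu .$$
Lemma 3.5 or Lemma 3.6 shows that $h\in\mathcal K$. Finally, (3.7) yields $Q(h)+1-\|h\|_{H^1}^2\le0$. Hence $h\ne0$ and $Q(h)\le0$. ∎

**Remark 3.8.** For $n=1$, the Lipschitz condition follows from (3.1), and $f+g\ge0$ on $\Sigma$ is necessary for local minimality. Indeed, if $f+g<0$ at $x_0\in\Sigma$, then a narrow bump $h$ at $x_0$ gives $R_t(h)+R_t(-h)\le-ct^{-1/2}$. On an interval, Theorem 3.7 thus leaves out only the case where $f+g$ has a zero in $\Sigma$.

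For $n\ge2$, the Lipschitz condition holds if $f,g$ are Lipschitz and $f+g>0$ on $\Sigma$. This follows from [18], by which solutions of $\Delta w=\Phi(x,w)$ are locally $C^{1,1}$ if $\Phi$ is bounded, Lipschitz in $x$ and nondecreasing in $w$.

## 4. What do the penalty methods converge to?

### 4.1. The three penalty schemes

Let $\alpha_k,\beta_k\to\infty$ and $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$. The methods of [8] minimize $J_k(U):=J(U)+\int P_k(U)$, where

- **FB:** $P_k(a,b)=\frac{\alpha_k}2\varphi(a,b)^2$;
- **$\ell_1$:** $P_k(a,b)=\alpha_kab$, and the constraint $U\ge0$ is kept;
- **$\ell_2$:** $P_k(a,b)=\frac{\alpha_k}2\big((a^-)^2+(b^-)^2\big)+\frac{\beta_k}2a^2b^2$.

For $\ell_2$ we assume $\beta_k\le C\alpha_k$. This includes the choice $\beta_k=\alpha_k$ implemented in [8]. For the other two schemes, we set $\beta_k:=\alpha_k$. Absorbing $\lambda_1,\lambda_2$ multiplies $a$ and $b$ by positive constants. This affects only the constants below, so we omit these factors.

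On the open positive quadrant, $P_k=\beta_kW$, where $W$ is smooth and homogeneous of degree $m\in\{2,4\}$. It satisfies
$$W_a,W_b,W_{ab}>0,\qquad\det D^2W<0,\qquad aW_a+bW_b=mW\le C\min(a,b)|\nabla W|.\tag{4.1}$$
This is clear for the two products. For FB, we have $0<-\varphi\le\min(a,b)$ and $|\nabla\varphi|\ge c$ on the quadrant. There, $D^2W$ is positive in the radial direction and negative on $\nabla\varphi^\perp$. Moreover, on $\mathbb R^2\setminus\{0\}$,
$$\big(\tfrac12\varphi^2\big)_{ab}=1-\frac{a^3+b^3}{(a^2+b^2)^{3/2}}\ge0.\tag{4.2}$$

We need two consequences of (4.1). First, Euler's identity gives $aW_{aa}\le(m-1)W_a$ and $bW_{bb}\le(m-1)W_b$. Second, $\nabla W$ is a homeomorphism of the open quadrant onto itself. Indeed, it is homogeneous and acts strictly monotonically on directions, since $\det D^2W\neq0$. Also, $W_a/|\nabla W|\to0$ as $b/a\to0$, and symmetrically.

For FB and $\ell_2$, a point $U\in H^1(D)^2$ is *stationary* if $\nabla P_k(U)\in L^1$ and the equation $\Delta U=U+F(U)+\nabla P_k(U)$ holds against bounded $H^1$-functions. For $\ell_1$, stationarity means the corresponding variational inequality on $\{U\ge0\}$. The proof of Lemma 4.2 shows that stationary points belong to $\mathcal W^2$.

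**Definition 4.1.** A direction $H\in(H^1(D)\cap C(\bar D))^2$ is *admissible* at $U$ if $H_i=0$ a.e. on $\{U_i=0\}$ for $i=1,2$. For $\ell_1$, we require this everywhere on these sets. A stationary point is *$\Lambda$-stable*, where $\Lambda\in\mathbb R$, if all admissible $H$ satisfy
$$J_k''(U)[H]^2:=\|H\|_{H^1}^2+G''(U)[H]^2+\int D^2P_k(U)[H]^2\ge\Lambda\|H\|_{L^2}^2 .$$

Entries of $D^2P_k$ which do not exist are multiplied by zero here. The same convention gives the chain rule for $\nabla P_k(U)$.

Local minimizers of $J_k$ are $0$-stable. For FB and $\ell_2$, this follows by dominated convergence, as $\nabla P_k$ is locally Lipschitz. For $\ell_1$, one uses the two-sided feasible directions with components $\operatorname{sign}(H_i)(|H_i|-\delta)^+$ and lets $\delta\downarrow0$.

**For the rest of this section, $U_k=(u_k,v_k)$ is $\Lambda_k$-stable for $J_k$, with $\Lambda_k\to\Lambda\in\mathbb R$ and $U_k\rightharpoonup\bar U$ in $H^1(D)^2$.** We pass to subsequences freely. Set
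$$F_k:=F(U_k),\qquad\xi_k:=\Delta U_k-U_k-F_k .$$
Then $F_k\to(f,g)$ uniformly, and admissible directions satisfy
$$\int\big(|\nabla H|^2+D^2P_k(U_k)[H]^2\big)\ge-C\int|H|^2.\tag{4.3}$$

### 4.2. A priori estimates

**Lemma 4.2.** *We have $U_k\in\mathcal W^2$ and $\xi_k\le\nabla P_k(U_k)$, with equality in each component wherever that component of $U_k$ is nonzero. Furthermore,*
$$-C/\alpha_k\le U_k\le C,\qquad\Delta U_k\ge-C,\qquad\|\Delta U_k\|_{L^1}\le C,\qquad(P_k)_{ab}(U_k)\ge-C.$$
*The limit $\bar U$ is feasible, and $P_k(U_k)$, $u_k\xi_k^1$ and $v_k\xi_k^2$ tend to zero in $L^1$.*

*Proof.* Let $O_k:=\{u_k>0,\ v_k>0\}$. For FB and $\ell_2$, we have $\xi_k^1\le\alpha_ku_k$ where $u_k<0$, and likewise for $v_k$. The weak maximum principle gives $U_k\ge-C/\alpha_k$.

For FB, it follows that $|\xi_k|\le C\alpha_k(u_k^-+v_k^-)\le C$ outside $O_k$. Thus $\xi_k\ge-C$, and so $U_k\le C$. For the other two schemes, $U_k\le C$ holds because $(P_k)_a(U_k)\ge0$ where $u_k>0$, and likewise for $v_k$. For $\ell_2$, the condition $\beta_k\le C\alpha_k$ then gives $|\xi_k|\le C$ outside $O_k$.

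For $\ell_1$, each component solves an obstacle problem with bounded right-hand side and hence has a bounded Laplacian [15, Chap. 5]. We have $\xi_k^1=-F_k^1$ a.e. on $\{u_k=0\}$ and $\xi_k^1=\alpha_kv_k$ elsewhere. So again $|\xi_k|\le C$ outside $O_k$.

In all cases, $U_k\in\mathcal W^2$ and $\Delta U_k\ge-C$. The $L^1$-bound follows from $\int\Delta U_k=0$. The bound on $(P_k)_{ab}$ follows from (4.2) for FB and from $\beta_ku_kv_k\ge-C$ for $\ell_2$. Since $\int_{O_k}\beta_k|\nabla W(U_k)|\le C$, the limit is feasible.

Next, we claim that $\max_{\mathbb T}\min(u_k,v_k)\to0$. Otherwise, there are $\delta>0$ and $x_k\to x$ with $u_k(x_k),v_k(x_k)\ge\delta$. Up to adding a quadratic polynomial, $\bar u$ and $\bar v$ are subharmonic near $x$. Their upper semicontinuous representatives are limits of their averages, so $x$ is a Lebesgue point of both. The mean value inequality for $U_k$ gives $\bar u(x),\bar v(x)\ge\delta$. This contradicts $\bar u\bar v=0$ a.e.

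By (4.1), we now have $\int_{O_k}P_k(U_k)\to0$. Outside $O_k$, we have $P_k(U_k)\le C/\alpha_k$. Finally, $0\le u_k\xi_k^1+v_k\xi_k^2\le4P_k(U_k)$. On $O_k$, both summands are nonnegative. Outside $O_k$, one of them has modulus at most $C/\alpha_k$. This proves the last assertion. ∎

By the first statement of the lemma, $\xi_k$ may be replaced by $\nabla P_k(U_k)$ in scalar products with $U_k$ and its first and second derivatives. We combine
$$|D^2u|^2-(\Delta u)^2=\Delta|\nabla u|^2-\sum_{i,j}\partial_{ij}(\partial_iu\,\partial_ju)$$
with the chain rule for $\Delta(P(U))$. Omitting $k$, we obtain for smooth $\phi$
$$\int\phi\Big(|D^2U|^2+\sum_iD^2P(U)[\partial_iU]^2\Big)=\int\Big(\phi\,(U+F)\cdot\Delta U+\big(P(U)+|\nabla U|^2\big)\Delta\phi-\sum_{i,j}\partial_{ij}\phi\,\partial_iU\cdot\partial_jU\Big).\tag{4.4}$$

We use the abbreviations
$$p:=|\nabla u|,\quad q:=|\nabla v|,\quad\nu:=\nabla u/p,\quad A_u^2:=|D^2u|^2-|\nabla p|^2,\quad A_v^2:=|D^2v|^2-|\nabla q|^2,$$
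and $A:=A_u+A_v$. Where $p>0$, we have $\nabla p=D^2u\,\nu$ and $p\,D\nu=(I-\nu\otimes\nu)D^2u$. Hence,
$$p|D\nu|=A_u,\qquad|D^2u-\Delta u\,\nu\otimes\nu|\le CA_u.\tag{4.5}$$
Where $p=0$, we have $D^2u=0$ a.e. The same statements hold for $v$.

### 4.3. Strong convergence and the transmission condition

**Proposition 4.3.** *The sequence $D^2U_k$ is bounded in $L^1$, we have $U_k\to\bar U$ in $H^1(D)^2$, and (3.1) holds.*

*Proof.* *Step 1: compactness.* The direction $H=(p_k,-q_k)$ is admissible. Subtracting (4.3) from (4.4) with $\phi=1$ gives
$$\int\Big(A_{u_k}^2+A_{v_k}^2+2(P_k)_{ab}(U_k)\,(p_kq_k+\nabla u_k\cdot\nabla v_k)\Big)\le C.$$
By Lemma 4.2, $A_k$ is bounded in $L^2$. Set $e_k:=|\nabla U_k|^2-2P_k(U_k)$. From (4.5) and $\Delta U_k\ge-C$, we obtain
$$|D^2u_k|\le\Delta u_k+C(1+A_k),\quad|D^2v_k|\le\Delta v_k+C(1+A_k),\quad|\nabla e_k|\le C(1+A_k)|\nabla U_k|.\tag{4.6}$$

Thus, $\nabla U_k$ and $e_k$ are bounded in $W^{1,1}$ and converge in $L^1$ and a.e. As $P_k(U_k)\to0$ in $L^1$, we get $|\nabla U_k|^2\to|\nabla\bar U|^2$ in $L^1$. This is the strong convergence. In turn, $\omega_k:=(1+A_k)(1+|\nabla U_k|)$ is equi-integrable. Consequently,
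$$Z=(Z_1,Z_2):=(\nabla\bar u,\nabla\bar v)\in BV,\qquad|Z|^2\in W^{1,1},\qquad|Z_1||Z_2|=0.$$

*Step 2: $Z_1$ is singular only where $Z_2$ is.* Fix $\delta>0$ and $\Theta\in C_c^1((2\delta^2,\infty))$. Define
$$Y_k:=\Theta(e_k)\,(1-q_k/\delta)^+\,\nu_k,\qquad T(z):=\Theta(|z|^2)\,z/|z|.$$
Since $e_k\le p_k^2+q_k^2$, we have $p_k\ge\delta$ on the support of $Y_k$. By (4.5) and (4.6),
$$|DY_k|\le C_\Theta(\Delta v_k+C\omega_k).$$
The fields $Y_k$ are bounded and converge a.e. to $T(Z_1)$. As $\omega_k$ is equi-integrable, it follows that
$$|D^sT(Z_1)|\le C_\Theta|D^sZ_2|.\tag{4.7}$$
We can choose $T$ equal to the identity on any compact subset of $\mathbb R^n\setminus\{0\}$, and countably many such maps suffice below. The same estimate holds with $Z_1$ and $Z_2$ exchanged.

*Step 3: $\nabla w$ has no singular part.* Consider the points of approximate continuity of $Z$ at which $\tilde Z_1\ne0$. There $\tilde Z_2=0$, so $D^sZ_2$ vanishes on this set. By (4.7) and the chain rule, so does $D^cZ_1$. Since $D^cZ_1$ also vanishes on $\{\tilde Z_1=0\}$, we get $D^cZ_1=0$. Likewise, $D^cZ_2=0$.

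By (4.7), both $Z_1$ and $Z_2$ jump at $\mathcal H^{n-1}$-a.e. jump point of $Z$. Since $|Z_1||Z_2|=0$, we can orient the normal $\mathsf n$ so that $Z_1^-=Z_2^+=0$. The matrices $Z_1^+\otimes\mathsf n$ and $-Z_2^-\otimes\mathsf n$ are symmetric. They have nonnegative trace because $\Delta\bar U\ge-C$. Thus, $Z_1^+$ and $-Z_2^-$ are positive multiples of $\mathsf n$. They have the same length because $|Z|^2\in W^{1,1}$. Hence, $\nabla w=Z_1-Z_2$ does not jump, and $w\in W^{2,1}(\mathbb T)$.

*Step 4: the equation.* We pass to the limit in
$$\operatorname{div}(u_k\nabla u_k)=|\nabla u_k|^2+u_k(u_k+F_k^1+\xi_k^1)$$
and obtain $\operatorname{div}(\bar u\nabla w)=|\nabla\bar u|^2+\bar u(\bar u+f)$. By the product rule, $\Delta w=w+f$ a.e. on $\{w>0\}$. Similarly, $\Delta w=w-g$ a.e. on $\{w<0\}$. Finally, $\Delta w=0$ a.e. on $\{w=0\}$. So $\Delta w$ is bounded, and (3.1) follows. ∎

### 4.4. Sign conditions on the biactive set

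Near the biactive set, $U_k$ may oscillate between the two controls on many scales. The second case of the following proof shows that stability rules this out.

**Proposition 4.4.** *The point $\bar U$ is M-stationary.*

*Proof.* As $\nabla w\in W^{1,s}$ for some $s>n$, it is differentiable a.e. Hence, almost every $x_0\in D\cap\{w=0\}$ satisfies $\nabla w(x)=o(|x-x_0|)$. Fix such a point and put $(f_0,g_0):=(f,g)(x_0)$. By symmetry, we have to exclude the cases $f_0<0<g_0$ and $f_0,g_0<0$.

Let $\rho\to0$ along a sequence, and consider on $B_3:=B_3(0)$ the rescaled quantities
$$U(x):=\rho^{-2}U_k(x_0+\rho x),\qquad P(\cdot):=\rho^{-2}P_k(\rho^2\,\cdot),\qquad\xi(x):=\xi_k(x_0+\rho x).$$
We suppress the index of this sequence. If $k=k(\rho)$ grows fast enough, then $U\to0$ in $H^1(B_3)$, $P(U)\to0$ in $L^1(B_3)$, and $U\ge-o(1)$. Since $\Delta U\ge-C$, we also have $U\to0$ uniformly on $B_2$, and $\Delta U$ is bounded in $L^1(B_2)$. Moreover,
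$$\Delta U-\xi\to(f_0,g_0)\quad\text{uniformly on }B_2 .$$
Inequality (4.3) remains valid. So does (4.4), with $\Delta U-\xi$ in place of $U+F$.

We use the following observation. Let $z\to0$ uniformly on a ball, and let $\Delta z\ge c>0$ near each point of $\{z>0\}$. Then eventually $z\le0$ on any smaller concentric ball. Indeed, if $z(y)>0$, then $z-\frac c{4n}|\cdot-y|^2$ has an interior maximum near which it is strictly subharmonic, which is impossible. If $\Delta z\ge c$ near each point of $\{z\ge0\}$, the same argument gives $z<0$.

For FB and $\ell_2$, the function $\xi$ is continuous, and $\xi^1\le0$ on $\{u\le0\}$. For these schemes, $f_0<0$ therefore implies $u>0$ on $B_{3/2}$.

**Case $f_0<0<g_0$.** For all three schemes, $\xi^2\ge0$ on $\{v>0\}\cap B_{3/2}$. Hence, $v\le0$ on $B_1$. There, $\xi^1\le0$ for FB and $\ell_1$, while $\xi^1\le C\beta_k/\alpha_k^2$ for $\ell_2$. Eventually, $\Delta u\le f_0/2$ on $B_1$. This contradicts $u\to0$.

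**Case $f_0,g_0<0$.** On $B_{3/2}$ we have $U\ge0$, and both components are positive for FB and $\ell_2$. Thus, $P=\gamma W$ along $U$, with a number $\gamma>0$ depending on $\rho$. Fix $0\neq\eta\in C_c^\infty(B_1)$. Convergence in measure will refer to $\eta^2dx$.

*Step 1: a family of test functions.* For fixed $\varepsilon_1,\varepsilon_2\ge0$, set
$$h_1:=\max(p,\sqrt{\varepsilon_1u}),\qquad h_2:=\max(q,\sqrt{\varepsilon_2v}),\qquad E_1:=\{p^2<\varepsilon_1u\}.$$
On $E_1$ we have $|\nabla h_1|^2=\varepsilon_1p^2/(4u)\le\varepsilon_1^2/4$, and similarly for $h_2$. So $H=\eta\,(h_1,-h_2)$ is admissible. As $h_i\to0$ in $L^2$,
$$\int|\nabla(\eta h_i)|^2=\int\big(\eta^2|\nabla h_i|^2-h_i^2\eta\Delta\eta\big)=\int\eta^2|\nabla h_i|^2+o(1).$$

The right-hand side of (4.4) with $\phi=\eta^2$ tends to zero. For its first term, note that $\Delta U-\xi$ converges uniformly to a constant, while $\Delta U$ is bounded in $L^1$ and tends to zero in distributions. Subtracting (4.3) gives
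$$\int\eta^2\Big(I_u+I_v+2P_{ab}\,(h_1h_2+\nabla u\cdot\nabla v)\Big)\le o(1),\tag{4.8}$$
where
$$I_u:=|D^2u|^2-|\nabla h_1|^2-P_{aa}\,(h_1^2-p^2),$$
and $I_v$ is defined in the same way.

The last term in (4.8) is nonnegative. Outside $E_1$, we have $I_u=A_u^2$. On $E_1$, we have $uP_{aa}\le(m-1)\xi^1\le C(1+|D^2u|)$, and therefore
$$I_u\ge\tfrac12|D^2u|^2-C(\varepsilon_1+\varepsilon_1^2).$$
In particular, the integrand in (4.8) is bounded below. Taking $\varepsilon_2=0$, and $\varepsilon_1=0$ or $\varepsilon_1=s^2$ with $0<s\le1$, we obtain
$$\int\eta^2A_u^2\to0,\qquad\int_{\{p^2<s^2u\}}\eta^2|D^2u|^2\le Cs^2+o(1).\tag{4.9}$$

*Step 2: there are no oscillations.* Let $y:=p/\sqrt u$ on $\{u>0\}$, and $y:=0$ elsewhere. Let $\Phi$ be continuous, equal to $0$ on $[0,s/2]$, affine on $[s/2,s]$, and equal to $1$ on $[s,\infty)$. On $\{u>0\}$,
$$\operatorname{div}\big(\sqrt u\,\Phi(y)\,\nu\big)=\frac y2\,\Phi(y)+\Phi'(y)\Big(\nu\cdot\nabla p-\frac{y^2}2\Big)+\frac{\Phi(y)}y\,p\operatorname{div}\nu .$$

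Multiply this field by $\min((u/\tau-1)^+,1)$. Differentiating this factor adds a nonnegative term to the divergence. Integrate against $\eta^2$ and let $\tau\downarrow0$. The field is bounded by $\sqrt u\to0$. With $N_s:=\{s/2<y<s\}\cap B_1$, we obtain from (4.5) and (4.9) that
$$\int_{\{y\ge s\}}\eta^2\,\frac y2\le\frac2s\int_{N_s}\eta^2\Big(|D^2u|+\frac{s^2}2\Big)+o(1)\le C|N_s|^{1/2}+o(1).$$
Here, $C$ does not depend on $s$.

Fix $s_0\in(0,1]$ and $K\in\mathbb N$. The sets $N_s$ with $s=2^{-i}s_0$, $i=1,\dots,K$, are disjoint. One of them therefore has measure at most $|B_1|/K$. Hence,
$$\limsup\ s_0\int_{\{y\ge s_0\}}\eta^2\le CK^{-1/2}.$$
As $K$ is arbitrary, $y\to0$ in measure. By (4.9), and since $D^2u=0$ a.e. on $\{u=0\}$, also $D^2u\to0$ in measure. The same holds for $v$. In particular, $\xi\to-(f_0,g_0)$ in measure.

*Step 3: the remaining configuration is unstable.* For $\ell_1$, we have $\xi^2\le0$ on $\{u=0\}$ and $\xi^1\le0$ on $\{v=0\}$. So the measure of these sets tends to zero. For all three schemes, it follows that $\gamma\nabla W(U)\to-(f_0,g_0)$ in measure. Thus,
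$$\gamma^{1/(m-1)}U\to(a_0,b_0):=(\nabla W)^{-1}(-f_0,-g_0)\quad\text{in measure}.$$

By (4.1), there are $z_1,z_2>0$ with $D^2W(a_0,b_0)[(z_1,-z_2)]^2<0$. Choose $\varepsilon_1:=z_1^2/a_0$ and $\varepsilon_2:=z_2^2/b_0$. By Step 2, we have $h_1=\sqrt{\varepsilon_1u}$ and $h_2=\sqrt{\varepsilon_2v}$ outside sets whose measure tends to zero. Also, $\nabla h_i\to0$ in measure. By homogeneity, the bracket in (4.8) converges in measure to
$$-D^2W(a_0,b_0)[(z_1,-z_2)]^2>0 .$$
Since the bracket is bounded below, Fatou's lemma contradicts (4.8). ∎

### 4.5. The limit of the Hessians

**Proposition 4.5.** *We have $Q(h)\ge\Lambda\|h\|_{L^2}^2$ for all $h\in\mathcal V$.*

*Proof.* Let $X$ be a smooth vector field and $\zeta$ a smooth function on $\mathbb T$. Assume that both vanish near $\Sigma$ and are compatible with the reflections. Define, componentwise,
$$\mathcal AV:=X\cdot\nabla V+\zeta V,\qquad\mathcal A^*V:=-\operatorname{div}(XV)+\zeta V .$$
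For smooth scalar or vector-valued $V$,
$$\int\big(|\nabla\mathcal AV|^2+\Delta V\cdot\mathcal A^*\mathcal AV\big)=\int(\mathcal A\Delta-\Delta\mathcal A)V\cdot\mathcal AV=:\mathcal L(V).\tag{4.10}$$

The commutator has order two. We use
$$2\partial_{ij}V\cdot\partial_lV=\partial_i(\partial_jV\cdot\partial_lV)+\partial_j(\partial_iV\cdot\partial_lV)-\partial_l(\partial_iV\cdot\partial_jV)$$
and integrate by parts. This turns $\mathcal L(V)$ into the integral of a linear combination of $\partial_iV\cdot\partial_jV$, $V\cdot\partial_iV$ and $|V|^2$ with smooth coefficients. In this form, $\mathcal L$ is continuous on $H^1$, it satisfies $\mathcal L(\bar U)=\mathcal L(w)$, and (4.10) extends to $V\in H^2$.

The direction $H_k:=\mathcal AU_k$ is admissible. Inserting the equation for $U_k$ into (4.10) gives
$$\|H_k\|_{H^1}^2+\int D^2P_k(U_k)[H_k]^2=\mathcal L(U_k)-\int F_k\cdot\mathcal A^*H_k+\int\zeta\big(D^2P_k(U_k)U_k-\nabla P_k(U_k)\big)\cdot H_k.\tag{4.11}$$
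The parts of $P_k$ of degree two do not contribute to the last integral. For $\ell_2$, this integral equals $\int(4\zeta^2-\operatorname{div}(\zeta X))\beta_ku_k^2v_k^2$, which tends to zero by Lemma 4.2.

Put $h:=\mathcal Aw$. By Proposition 4.3, $H_k\to\Pi h$ in $L^2$, and $\mathcal A^*H_k$ is bounded in $L^1$. On $\Gamma$ we have $h=X\cdot\nabla w$. Therefore, $\mathcal A^*H_k$ converges weakly-$*$ to the measure
$$\mathcal A^*\Pi h=\big(\chi_{\{w>0\}}\mathcal A^*h-h^2\mu,\ -\chi_{\{w<0\}}\mathcal A^*h-h^2\mu\big).$$
Since $F_k$ converges uniformly, (4.11) tends to
$$\mathcal L(w)-\int(\Delta w-w)\,\mathcal A^*h+\int_\Gamma(f+g)h^2\,d\mu=\|h\|_{H^1}^2+\int_\Gamma(f+g)h^2\,d\mu .$$
Here, we used (3.1) and (4.10) for $V=w$. Thus, $J_k''(U_k)[H_k]^2\to Q(h)$, and the claim holds for $h=\mathcal Aw$.

Now let $h\in H^1\cap L^\infty$ vanish near $\Sigma$. Then $h=X\cdot\nabla w+\zeta w$ with
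$$(X,\zeta):=\frac{h\,(\nabla w,w)}{|\nabla w|^2+w^2}\in H^1\cap L^\infty .$$
Mollifying $(X,\zeta)$ with a radial kernel approximates $h$ in $\mathcal E$ by functions of the form treated above. Such $h$ are dense in $\mathcal V$. ∎

We can now collect the main result.

**Theorem 4.6.** *Let Assumption 3.1 hold on a box $D\subset\mathbb R^n$. Consider the FB, the $\ell_1$- or the $\ell_2$-scheme, the last one with $\beta_k\le C\alpha_k$. Let $U_k$ be $\Lambda_k$-stable stationary points with $\Lambda_k\to\Lambda\in\mathbb R$ and $U_k\rightharpoonup\bar U$ in $H^1(D)^2$. For local minimizers, one can take $\Lambda_k=0$. Then the following statements hold.*

*(a) We have $\bar U\in\mathbb C$, $U_k\to\bar U$ in $H^1(D)^2$, and $J_k(U_k)\to J(\bar U)$.*

*(b) The point $\bar U$ is M-stationary. It is B-stationary if $fg\ne0$ a.e. on $\{w=0\}$.*

*(c) We have $Q(h)\ge\Lambda\|h\|_{L^2}^2$ for all $h\in\mathcal V$.*

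*(d) Let (SC) hold and let $\Lambda\ge0$. Then $\mathcal K$ is a linear space on which $Q$ is a nonnegative quadratic form. If this form has a trivial kernel, in particular if $\Lambda>0$, then $\bar U$ is a strict local minimizer of (OCP) with quadratic growth.*

*Proof.* Statements (a)–(c) follow from Lemma 4.2 and Propositions 4.3–4.5. Statement (d) follows from (b), (c), Lemma 3.6 and Theorem 3.7. ∎

## 5. Applications and examples

The problem studied in [8] has $D=(0,T)$ and $G(U)=\frac12\|y(T)-y_d\|_{L^2(\Omega)}^2$. The state solves
$$\partial_ty-\nabla\cdot(\mathbf C\nabla y)+\mathbf ay=0\ \text{ in }\Omega,\qquad\vec n\cdot(\mathbf C\nabla y)+\mathbf qy=b_1u+b_2v\ \text{ on }\partial\Omega,\qquad y(0)=0.$$
Here, $\Omega$ is a bounded Lipschitz domain, all coefficients are bounded, $\mathbf C$ is symmetric and uniformly elliptic, and $\mathbf q\ge0$.

**Corollary 5.1.** *Let the coefficients be independent of time, and let $y_d\in H^1(\Omega)$. Then Assumption 3.1 holds. For each scheme of Theorem 4.6, every sequence of $0$-stable points has a subsequence converging in $H^1$. Its limit is M-stationary, and it is B-stationary unless exactly one of $f,g$ vanishes identically. This exception cannot occur if $\Omega$ is an interval and each $b_i$ is nonzero at exactly one endpoint.*

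*Proof.* Let $(\sigma_i,\psi_i)$ be the orthonormal eigenpairs of the elliptic operator, and choose $\sigma_*$ with $\sigma_i+\sigma_*\ge1$ for all $i$. The vectors $B_i:=\int_{\partial\Omega}(b_1,b_2)\psi_i$ satisfy $\sum_i|B_i|^2/(\sigma_i+\sigma_*)<\infty$ by the trace theorem. The Fourier coefficients of $y(T)$ are $\int_0^Te^{-\sigma_i(T-t)}B_i\cdot U\,dt$. Hence, $U\mapsto y(T)$ is bounded from $L^2$ to $L^2(\Omega)$ and from $L^\infty$ to $H^1(\Omega)$.

Let $\eta_i$ be the Fourier coefficients of $\eta:=y(T)-y_d$. Then
$$F(U)(t)=\sum_ie^{-\sigma_i(T-t)}\eta_iB_i .$$
This series converges uniformly on $[0,T]$, is bounded there by $C\|\eta\|_{H^1(\Omega)}$, and is analytic on $(-\infty,T)$. Since $H^1(0,T)$ is compactly embedded in $L^\infty(0,T)$, Assumption 3.1 follows.

Testing the stationarity condition with $U_k$ gives $\|U_k\|_{H^1}\le\frac12\|y_d\|_{L^2(\Omega)}$. So Theorem 4.6 applies to a subsequence. If neither $f$ nor $g$ vanishes identically, then $fg\ne0$ a.e. by analyticity. If both do, B-stationarity is immediate.

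On an interval, the eigenvalues are simple and no eigenfunction vanishes at an endpoint. In the situation of the last claim, $f\equiv0$ or $g\equiv0$ therefore forces $\eta=0$. ∎

The last case covers Example 6.1 of [8]. There, all three methods produce limits satisfying (3.1) and (3.2), as soon as the subproblems are solved to local optimality.

Assumption 3.1 also holds for the Neumann problem $-\Delta y+y=b_1u+b_2v$ on $D$ with $n\le3$, $b_i\in C(\bar D)$ and $G=\frac12\|y-y_d\|_{L^2}^2$. Indeed, the adjoint state depends continuously on $U\in L^2$ with values in $H^2(D)\subset C(\bar D)$.

**Example 5.2.** Let $D=(0,1)$ and $G(U)=-\int(u+v)$, so that $J$ is strongly convex. For $\tau\in(0,1)$, set
$$u_\tau(x):=\Big(1-\frac{\cosh x}{\cosh\tau}\Big)^+,\qquad v_\tau(x):=\Big(1-\frac{\cosh(1-x)}{\cosh(1-\tau)}\Big)^+ .$$
Each of these pairs satisfies (3.2). The slopes at $\tau$ have moduli $\tanh\tau$ and $\tanh(1-\tau)$, so only $\tau=1/2$ is B-stationary. At that point, $Q(1)=1-2/\tanh(1/2)<0$. Thus, none of these strongly stationary points is a local minimizer. By Theorem 4.6, none of them is a limit of local minimizers of the penalized problems.

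**Example 5.3.** In Theorem 4.6(b), M-stationarity cannot be replaced by B-stationarity. Let $D=(0,1)$ and $G(U)=-\int u-\frac12(\int v)^2$, and use the $\ell_1$-scheme. For $U\ge0$ close to $U_k:=(0,2/\alpha_k)$, we have
$$J_k(U)\ge\int u\,(\alpha_kv-1)\ge0=J_k(U_k).$$
So $U_k$ is a local minimizer. At the limit $\bar U=0$, we have $f=-1$ and $g=0$.

## 6. Conclusions

Under Assumption 3.1, the finite-dimensional passage from second-order stationary points to M-stationary limits carries over to complementary $H^1$-controls on boxes of any dimension. It holds for the coupled penalty and for both decoupled ones, with $\beta_k\le C\alpha_k$ in the $\ell_2$-case. The penalized problems also recover two features which the known optimality systems do not contain: the transmission condition and the curvature term on the switching set.

Some questions remain open. We have not treated curved boundaries. Without (SC), the Hessian bound is obtained only on $\mathcal V$, which may be smaller than $\mathcal K$. The sufficient condition does not cover degenerate zeros at which $f+g\le0$.
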